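# Variance-Calibrated Noise in Adaptive Data Analysis: Optimal High-Probability Guarantees via Subsample Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to answer adaptively chosen queries is to perturb each empirical mean with noise proportional to its empirical standard deviation. Feldman and Steinke (2018) proved that this mechanism is accurate in expectation, and left high-probability guarantees as an open problem. We solve this problem with tight bounds. With Gaussian noise, the mechanism answers $k$ queries to within $\max\{\tau\cdot\mathrm{sd},\tau^2\}$, with probability $1-\beta$, from $\Theta\big((\sqrt{k\log(k/\beta)}+\log(1/\beta))/\tau^2\big)$ samples. With a bounded noise distribution it needs $\Theta\big((\sqrt k+\log(1/\beta))/\tau^2\big)$ samples, which is optimal among all mechanisms. The proofs compare the transcript with the geometric mean of priors built from random subsamples. The same comparison handles noise calibrated to a full covariance matrix, and it sharpens the guarantees for the ordinary Gaussian mechanism.

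## 1 Introduction

A dataset is rarely analyzed only once. Features, models and hypotheses are chosen after looking at earlier results, and this feedback invalidates classical concentration bounds. Dwork et al. (2015) and Bassily et al. (2016) showed that adding noise restores validity: by differential privacy, $k$ adaptive queries can be answered from roughly $\sqrt k$ samples. This dependence on $k$ is necessary (Hardt and Ullman, 2014; Steinke and Ullman, 2015). However, the noise in these mechanisms scales with the range of a query, which can be far larger than its standard deviation.

Feldman and Steinke (2018) analyzed the direct remedy, in which the noise scales with the empirical standard deviation. They bounded the mutual information between the sample and the answers, and thereby the expected error. At confidence $1-\beta$, their guarantee loses a factor of $1/\beta$ through Markov's inequality. Differential privacy does not repair the loss, because the privacy parameter of the mechanism is too large. They asked whether the mechanism nevertheless generalizes with high probability (Section 1.1 of their paper).

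High-probability guarantees that depend on the variance are known for other mechanisms. These use a private median of means (Feldman and Steinke, 2017), a noise level set in advance (Shenfeld and Ligett, 2023), or subsampled votes (Blanc, 2023). None of these analyses covers noise whose scale is read from the data. In each of them, $\sqrt k$ is multiplied by a function of the confidence.

In this work, we answer the question of Feldman and Steinke affirmatively. Our contributions are as follows.

- We introduce a stability notion that compares a mechanism with its runs on random halves of the sample. It composes adaptively and transfers exponential tail bounds from fresh data to reused data (cf. Theorem 3.1). For the ordinary Gaussian mechanism, the same argument shows that adaptivity only shifts Hoeffding's bound, by an amount independent of the confidence (cf. Theorem 3.2 and Corollary 3.1).

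- We prove a tail bound for variance-calibrated noise (cf. Theorem 4.1). With its original parameters, the Feldman–Steinke mechanism keeps its expected-error guarantee, up to constants, at every failure probability that is polynomially small in $k$ (cf. Corollary 4.1). Tuning the parameters gives the rates in the abstract (cf. Corollary 4.2). We also treat vector-valued queries (cf. Theorem 4.2).

- We show that both scalar rates are tight up to constants. The bounded-noise rate is optimal among all mechanisms, and no choice of parameters improves the Gaussian rate (cf. Theorem 5.1).

## 2 Preliminary

**Notation.** Let $P$ be an unknown distribution on $\mathcal X$ and let $S\sim P^n$, with $n\ge2$. For $J\subseteq[n]$, we write $s_J=(s_i)_{i\in J}$. A function $\psi$ on $\mathcal X$ has population mean $P\psi$ and standard deviation $\mathrm{sd}(\psi)$. Its mean and variance under the empirical distribution of $s$ are $\mu_s(\psi)$ and $\sigma_s^2(\psi)$. For vector-valued $\psi$, the population and empirical covariances are $\Sigma_P(\psi)$ and $\Sigma_s(\psi)$.

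We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Logarithms are natural and all maps are assumed measurable. The positive constants $c,C$ may change between lines. They depend at most on the noise distribution.

**Adaptive Queries.** In round $j\in[k]$, an analyst chooses a query $\psi_j$ based on the earlier answers. A mechanism holding $S$ returns an answer $v_j$. The analyst may know $P$, and by conditioning on its coins we may take it to be deterministic. The transcript $\Pi=(v_1,\dots,v_k)$ then determines the queries. We denote its density given $S=s$ by $p(\pi|s)$.

Unless stated otherwise, queries take values in $[0,1]$. A mechanism is **$(\tau,\beta)$-accurate** if, for every $P$ and every analyst,
$$
\Pr\Big[\exists j\in[k]:\ |v_j-P\psi_j|>\max\{\tau\,\mathrm{sd}(\psi_j),\ \tau^2\}\Big]\le\beta .
$$

**Calibrated Noise.** Given $t,\lambda>0$ and a density $f$, the calibrated mechanism draws independent $\xi_j\sim f$ and returns
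$$
v_j=\mu_S(\psi_j)+\xi_j\sqrt{\max\{\sigma_S^2(\psi_j),\lambda\}/t}.\tag{1}
$$
For standard Gaussian $f$, this is the mechanism of Feldman and Steinke (2018), whose parameter $T$ equals $t/\lambda$. They choose
$$
\lambda=\tau_0^2,\qquad t=\frac{2\log(2k)}{\tau_0^2},\qquad\text{where }\ \tau_0^2=\frac{\sqrt{2k\log(2k)}}{n}.\tag{2}
$$
Their Theorem 1.1 states that $\mathbb E\max_j |v_j-P\psi_j|/\max\{\tau_0\,\mathrm{sd}(\psi_j),\tau_0^2\}\le4$.

**Rare Events.** We call a set $E$ of pairs $(s,\pi)$ **$\gamma$-rare** if $\Pr[(S,\pi)\in E]\le\gamma$ for every fixed $\pi$. Ordinary concentration inequalities show that overfitting is rare in this sense. Our task is to bound $\Pr[(S,\Pi)\in E]$, where $\Pi$ depends on $S$.

## 3 Tail Bounds Via Subsample Priors

Let $J$ be a random subset of $[n]$. For each value of $J$, let $q_J(\cdot|s_J)$ be a probability density on transcripts that depends on the sample only through $s_J$. We combine these priors by their geometric mean,
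$$
g(\pi|s)=\exp\big(\mathbb E_J\log q_J(\pi|s_J)\big).\tag{3}
$$
The subset appears only in the analysis. Although $g$ depends on the whole sample, it puts little mass on rare events.

**Lemma 3.1.** *Let $\rho\in(0,1)$ and suppose that $\Pr[i\in J]\le\rho$ for every $i$. Then every $\gamma$-rare $E$ satisfies*
$$
\mathbb E_S\int\mathbf 1_E(S,\pi)\,g(\pi|S)\,d\pi\le\gamma^{1-\rho}.
$$

Unlike an arithmetic mixture, the geometric mean factorizes over rounds. The average over $J$ can therefore be taken separately in each round. This suggests a condition on a single answer.

**Definition 3.1.** Let $J$ be a uniformly random subset of size $\lfloor n/2\rfloor$. An answer with density $p(v|s)$ is **$\varepsilon$-subsample stable** if there are probability densities $q_J(v|s_J)$ whose geometric mean $g$ satisfies
$$
\int\frac{p(v|s)^2}{g(v|s)}\,dv\le e^{\varepsilon}\qquad\text{for every }s\in\mathcal X^n,
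$$
with the convention $0/0=0$.

**Theorem 3.1.** *Suppose that each of the $k$ answers is $\varepsilon$-subsample stable, given any history. Then every $\gamma$-rare $E$ satisfies*
$$
\Pr[(S,\Pi)\in E]\le e^{k\varepsilon/2}\,\gamma^{1/4}.
$$

**Remark 3.1.** To obtain confidence $1-\beta$, it suffices that $\log(1/\gamma)\ge2k\varepsilon+4\log(1/\beta)$. The costs of adaptivity and confidence thus add. Since $E$ is arbitrary, the theorem also corrects the level of any hypothesis test selected from the transcript.

When the noise is Gaussian and its scale does not depend on the sample, $g$ can be computed exactly. Optimizing over the subsampling rate gives explicit constants.

**Theorem 3.2.** *Suppose that $\psi_j$ takes values in a Euclidean ball of radius $R_j$, and that $v_j\sim\mathcal N(\mu_S(\psi_j),\nu_j^2\mathrm I_d)$. The ball and $\nu_j>0$ may depend on earlier answers. Assume that $\sum_jR_j^2/(2n\nu_j^2)\le B$ along every transcript. Then, for $L>B>0$, every $e^{-L}$-rare $E$ satisfies*
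$$
\Pr[(S,\Pi)\in E]\le\exp\big(-(\sqrt L-\sqrt B)^2\big).
$$

**Corollary 3.1.** *Answer $[0,1]$-valued queries by $v_j\sim\mathcal N(\mu_S(\psi_j),\nu^2)$. With probability at least $1-\beta$,*
$$
\max_j|v_j-P\psi_j|\le\nu\sqrt{2\log\frac{4k}\beta}+\frac{\sqrt k}{4n\nu}+\sqrt{\frac{\log(2/\beta)}{2n}} .
$$
*For the best $\nu$, the first two terms sum to $(2k\log(4k/\beta))^{1/4}/\sqrt n$.*

The three terms are the added noise, the cost of adaptivity, and Hoeffding's bound. Analyses through differential privacy (Bassily et al., 2016; Jung et al., 2020) multiply the middle term by a factor of order at least $\sqrt{\log(1/\beta)}$.

## 4 Accuracy Bounds Via Calibrated Noise

We now turn to Eq. (1), where both the location and the scale of an answer reveal information about the sample. We allow a range of noise distributions.

**Assumption 1.** The function $\varphi=\sqrt f$ is absolutely continuous, and $|\varphi(x)|+|\varphi'(x)|\le C(1+|x|)^{-3}$ almost everywhere.

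This holds for Gaussian and Laplace noise. It also holds for the *cosine noise* $f(x)=\cos^2(\pi x/2)\,\mathbf 1\{|x|\le1\}$.

**Lemma 4.1.** *Under Assumption 1, suppose that $\delta:=(t+1/\lambda)/n\le3$. Then every answer in Eq. (1) is $C\delta$-subsample stable.*

The term $t/n$ comes from the location and the term $1/(n\lambda)$ from the scale. The prior is the same mechanism run on $s_J$, mixed with a small Cauchy component. This component keeps the divergence finite when the subsample underestimates the variance or the noise has bounded support.

We can now state our main result.

**Theorem 4.1.** *Under the conditions of Lemma 4.1, let $\beta\in(0,1)$ and let $z_\beta$ satisfy $\Pr[|\xi_1|>z_\beta]\le\beta/(2k)$. Set $L=C(k\delta+\log(2k/\beta))$. For every $P$ and every analyst, with probability at least $1-\beta$, all $j\in[k]$ satisfy*
$$
|v_j-P\psi_j|\le\mathrm{sd}(\psi_j)\sqrt{\frac{2L}n}+\frac Ln+z_\beta\sqrt{\frac{2\,\mathrm{sd}(\psi_j)^2+2L/n+\lambda}{t}} .
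$$

The first consequence answers the open problem with no change to the mechanism.

**Corollary 4.1.** *With Gaussian noise and the parameters in Eq. (2), the mechanism is $(\tau_\beta,\beta)$-accurate for every $\beta\in(0,1)$, where*
$$
\tau_\beta=C\tau_0\sqrt{1+\frac{\log(1/\beta)}{\log(2k)}} .
$$

If the target confidence is known, it can be used to tune $t$.

**Corollary 4.2.** *Let $\tau,\beta\in(0,1/2]$, $\lambda=\tau^2$ and $t=100z_\beta^2/\tau^2$. The mechanism in Eq. (1) is $(\tau,\beta)$-accurate in each of the following cases:*

1. *Gaussian noise, $z_\beta=\sqrt{2\log(4k/\beta)}$, and $n\ge C\big(\sqrt{k\log(k/\beta)}+\log(1/\beta)\big)/\tau^2$.*
2. *Cosine noise, $z_\beta=1$, and $n\ge C\big(\sqrt k+\log(1/\beta)\big)/\tau^2$.*

In the second case, failure probability $e^{-\sqrt k}$ costs only a constant factor more samples than constant failure probability.

The method extends to queries $\psi:\mathcal X\to\mathbb R^d$ whose range has diameter at most one. Here we shape the noise by the empirical covariance:
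$$
v_j\sim\mathcal N\Big(\mu_S(\psi_j),\ \big(\Sigma_S(\psi_j)+\lambda\mathrm I_d\big)/t\Big).\tag{4}
$$

**Lemma 4.2.** *Let $\lambda\in(0,1]$, $r=\min\{d,1/\lambda\}$ and $n\ge C\lambda^{-1}\log(2d/\lambda)$. Then every answer in Eq. (4) is $\varepsilon$-subsample stable with $\varepsilon=Cr(t+1/\lambda)/n$.*

**Theorem 4.2.** *Let $\tau,\beta\in(0,1/2]$, $r=\min\{d,\tau^{-2}\}$, $\lambda=\tau^2$ and $t=48(d+\log(2k/\beta))/\tau^2$. Suppose that*
$$
n\ge\frac C{\tau^2}\Big(\sqrt{kr\big(d+\log(k/\beta)\big)}+\log\frac1{\tau\beta}\Big).
$$
*Then, with probability at least $1-\beta$, the answers in Eq. (4) satisfy*
$$
|\langle\theta,v_j-P\psi_j\rangle|\le\tau\sqrt{\theta^{\mathsf T}\Sigma_P(\psi_j)\theta+\tau^2}
$$
*for all $j\in[k]$ and all unit vectors $\theta$.*

Thus the error in every direction scales with the standard deviation in that direction.

## 5 Lower Bounds

Both parts of Corollary 4.2 are tight.

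**Theorem 5.1.** *Let $\tau$ and $\beta$ be smaller than a suitable absolute constant. For every $k$, the following hold over a sufficiently large finite domain.*

1. *Every $(\tau,\beta)$-accurate mechanism has $n\ge c\big(\sqrt k+\log(1/\beta)\big)/\tau^2$.*
2. *If Eq. (1) with Gaussian noise is $(\tau,\beta)$-accurate for some $t,\lambda>0$, then $n\ge c\big(\sqrt{k\log(k/\beta)}+\log(1/\beta)\big)/\tau^2$.*

Part 1 follows from Steinke and Ullman (2015) by standard reductions, and we include it for completeness. Part 2 adapts the majority attack of Dwork et al. (2015) and Blum and Hardt (2015) to data-dependent noise. Table 1 collects the scalar results.

**Table 1.** Sample size for error $\max\{\tau\,\mathrm{sd},\tau^2\}$, with constants omitted.

| Result | $n\tau^2$ | Remarks |
|---|---|---|
| Feldman and Steinke (2017) | $\sqrt{k\log(1/\beta)}\,\log(k/(\tau\beta))$ | Private median of means |
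| Feldman and Steinke (2018) | $\sqrt{k\log(2k)}$ | Eq. (1); in expectation only |
| Blanc (2023) | $\sqrt{k\log(k/\beta)\log(1/\beta)}$ | Uses $\sqrt{P\psi(1-P\psi)}$ in place of $\mathrm{sd}(\psi)$ |
| Corollary 4.2, part 1 | $\sqrt{k\log(k/\beta)}+\log(1/\beta)$ | Tight for Eq. (1) with Gaussian noise |
| Corollary 4.2, part 2 | $\sqrt k+\log(1/\beta)$ | Tight among all mechanisms |

## 6 Other Related Literature

Priors trained on part of the sample come from the PAC-Bayes literature (Ambroladze et al., 2006). Negrea et al. (2019) made the observation that a random subset is independent of the training trajectory, and used it to obtain expected bounds for Langevin dynamics. Luo et al. (2022) used such priors for high-probability PAC-Bayes bounds on gradient methods. We take the idea of a random-subset prior from these works. Our additional step is to average the priors geometrically and control the result with the inequality of Finner (1992). Transferring probabilities by Hölder's inequality is also the basis of the Rényi-information bounds of Esposito et al. (2021).

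Dagan and Kur (2022) used bounded noise to avoid the union bound over queries. Their noise has a fixed scale, and their rate contains $\sqrt{k\log(1/\beta)}$.

Recently, Gribelyuk et al. (2026) obtained uniform additive error $\alpha$ from $(\sqrt k/\alpha+1/\alpha^2)\,\mathrm{polylog}(k/(\alpha\beta))$ samples, using a hierarchy of reweighted samples. Their dependence on $\alpha$ is better than ours for queries of large variance. For our guarantee, taking $\alpha=\tau^2$ in their theorem leaves an extra term $\tau^{-4}$ and polylogarithmic factors. Their result does not concern the mechanism in Eq. (1).

## 7 Limitations and Future Works

Our results require bounded queries and a positive variance floor $\lambda$. Heavy-tailed queries would call for robust estimates of location and scale. We have not optimized the constants in Section 4, and we do not prove a matching lower bound for Theorem 4.2. It would also be interesting to learn whether Definition 3.1 can remove the logarithmic factors from mechanisms that reweight the sample.

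## References

- A. Ambroladze, E. Parrado-Hernández, and J. Shawe-Taylor. Tighter PAC-Bayes bounds. *NeurIPS*, 2006.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023.
- A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. *COLT*, 2022.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- A. R. Esposito, M. Gastpar, and I. Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Transactions on Information Theory*, 2021.
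- V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017.
- V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018. arXiv:1712.07196.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
- M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. *ITCS*, 2020.
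- X. Luo, B. Luo, and J. Li. Generalization bounds for gradient methods via discrete and continuous prior. *NeurIPS*, 2022.
- J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, and D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. *NeurIPS*, 2019.
- M. Shenfeld and K. Ligett. Generalization in the face of adaptivity: A Bayesian perspective. *NeurIPS*, 2023.
- T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

# Supplementary Material

## A Some Useful Facts

**Lemma A.1** (Finner, 1992). *Let $S$ have independent coordinates, and let $F_J\ge0$ depend only on $S_J$. If the weights $w_J\ge0$ satisfy $\sum_{J\ni i}w_J\le1$ for every $i$, then*
$$
\mathbb E\prod_JF_J^{w_J}\le\prod_J(\mathbb EF_J)^{w_J}.
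$$

The next lemma collects the inequalities of Rosenthal, Bernstein and Talagrand–Bousquet (see Boucheron et al., 2013), and the matrix Bernstein inequality (Tropp, 2012). The fourth-moment bound follows by expanding the sum.

**Lemma A.2.** *Let $\bar U$ be the average of $m$ independent copies of a centered random variable $U$.*

*(a) If $U$ is real, $|U|\le M$ and $\mathbb EU^2\le v$, then for $p\ge2$ and $L>0$,*
$$
\mathbb E|\bar U|^p\le C_p\Big(\big(\tfrac vm\big)^{p/2}+\tfrac{vM^{p-2}}{m^{p-1}}\Big),\qquad
\Pr\Big[\bar U>\sqrt{\tfrac{2vL}m}+\tfrac{ML}m\Big]\le e^{-L}.
$$

*(b) If $U$ is a Euclidean vector, $|U|\le M$ and $\mathbb E|U|^2\le v$, then $\mathbb E|\bar U|^4\le3v^2/m^2+vM^2/m^3$. If also $\|\mathbb EUU^{\mathsf T}\|\le1$, then*
$$
\Pr\Big[|\bar U|>C\Big(\sqrt{\tfrac vm}+\sqrt{\tfrac Lm}+\tfrac{ML}m\Big)\Big]\le e^{-L}.
$$

*(c) If $U$ is a $d_1\times d_2$ matrix, $\|U\|\le M$ and $\|\mathbb EUU^{\mathsf T}\|,\|\mathbb EU^{\mathsf T}U\|\le v$, then*
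$$
\Pr[\|\bar U\|>x]\le(d_1+d_2)\exp\Big(-\frac{mx^2}{2v+Mx}\Big).
$$

Sampling without replacement can only decrease the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4; Gross and Nesme, 2010). Hence the moment bounds and part (c) also hold without replacement.

**Lemma A.3** (Steinke and Ullman, 2015). *There is a constant $C_*$ such that, for every $n'\ge1$, the following holds over a suitable finite domain. No mechanism with $n'$ samples can, for every distribution and analyst, answer $C_*n'^2$ adaptive $[0,1]$-valued queries, all to within $1/3$, with probability at least $2/3$.*

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

Fix $\pi$. Apply Lemma A.1 with $F_J=q_J(\pi|S_J)$ and $w_J=\Pr[J]/\rho$, and then the inequality of arithmetic and geometric means:
$$
\big(\mathbb E_S\,g(\pi|S)^{1/\rho}\big)^{\rho}\le\prod_J\big(\mathbb E_S\,q_J(\pi|S_J)\big)^{\Pr[J]}\le\mathbb E_J\mathbb E_S\,q_J(\pi|S_J).
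$$
By Hölder's inequality,
$$
\mathbb E_S\big[\mathbf 1_E(S,\pi)g(\pi|S)\big]\le\gamma^{1-\rho}\,\mathbb E_J\mathbb E_S\,q_J(\pi|S_J).
$$
Integrating over $\pi$ proves the claim, because each $q_J$ is a probability density. ∎

### B.2 Proof of Theorem 3.1

For each round and history, take the priors from Definition 3.1 and let $g_j$ be their geometric mean. For fixed $J$, the product of these conditional priors over the rounds is a probability density on transcripts. It depends on $s$ only through $s_J$. The geometric mean of these products is
$$
g(\pi|s)=\prod_{j=1}^kg_j(v_j|s,v_{<j}).
$$
Integrating out $v_k,v_{k-1},\dots,v_1$ in this order gives $\int p(\pi|s)^2/g(\pi|s)\,d\pi\le e^{k\varepsilon}$ for every $s$. By the Cauchy–Schwarz inequality and Lemma 3.1 with $\rho=1/2$,
$$
\mathbb E_S\int\mathbf 1_E\,p\le\Big(\mathbb E_S\int\frac{p^2}g\Big)^{1/2}\Big(\mathbb E_S\int\mathbf 1_E\,g\Big)^{1/2}\le e^{k\varepsilon/2}\gamma^{1/4}.\qquad∎
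$$

### B.3 Proof of Theorem 3.2

Include each index in $J$ independently with probability $\rho$. Let $o_j$ be the center of the ball in round $j$. Use the prior $\mathcal N(m_{j,J},\nu_j^2\mathrm I_d)$, where
$$
m_{j,J}=o_j+\frac1{\rho n}\sum_{i\in J}\big(\psi_j(s_i)-o_j\big).
$$
For a fixed sample and history,
$$
\mathbb E_Jm_{j,J}=\mu_s(\psi_j),\qquad\mathbb E_J|m_{j,J}-\mu_s(\psi_j)|^2\le\frac{(1-\rho)R_j^2}{\rho n}.
$$
It follows that $\mathbb E_J|v_j-m_{j,J}|^2\le|v_j-\mu_s(\psi_j)|^2+(1-\rho)R_j^2/(\rho n)$ for every $v_j$. Dividing by $2\nu_j^2$ and summing over rounds gives the pointwise bound
$$
p(\pi|s)\le e^{B(1-\rho)/\rho}\,g(\pi|s).
$$
By Lemma 3.1, the probability of $E$ is at most $\exp\big(B(1-\rho)/\rho-(1-\rho)L\big)$. Take $\rho=\sqrt{B/L}$. ∎

### B.4 Proof of Corollary 3.1

Theorem 3.2 applies with $R_j=1/2$ and $B=k/(8n\nu^2)$. As in the monitor argument of Bassily et al. (2016), let $(j^*,\zeta)\in[k]\times\{\pm1\}$ maximize $\zeta(v_j-P\psi_j)$. This pair is a function of the transcript.

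By Hoeffding's inequality, the event
$$
\zeta\big(\mu_s(\psi_{j^*})-P\psi_{j^*}\big)>\sqrt{L/(2n)}
$$
is $e^{-L}$-rare. With $\sqrt L=\sqrt B+\sqrt{\log(2/\beta)}$, it has probability at most $\beta/2$ in the interaction. With probability at least $1-\beta/2$, all noise terms are at most $\nu\sqrt{2\log(4k/\beta)}$ in absolute value. The claim follows because $\sqrt{B/(2n)}=\sqrt k/(4n\nu)$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.1

Fix $\psi$ and $s$. Let $\mu,\sigma^2$ be the empirical mean and variance on $s$, and let $\mu_J,\sigma_J^2$ be those on $s_J$. Put $\omega^2=\max\{\sigma^2,\lambda\}$ and $\omega_J^2=\max\{\sigma_J^2,\lambda\}$.

The prior $q_J$ is the density of $\mu_J+\xi'\omega_J/\sqrt t$. Here $\xi'$ is standard Cauchy with probability $\eta=\delta/6\le1/2$, and has density $f$ otherwise. We measure the mismatch in location and scale by
$$
a=\frac{\sqrt t\,(\mu_J-\mu)}\omega,\qquad b=\frac{\omega_J}\omega,\qquad\kappa=|a|+|b-1|,\qquad G=(1+a^2)\Big(b+\frac1b\Big).
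$$

**Step 1: Moments of the mismatch.** The numbers $u_i=(\psi(s_i)-\mu)/\omega$ have mean zero and mean square $\sigma^2/\omega^2\le1$. They satisfy $|u_i|\le1/\omega$, and $1/(n\omega^2)\le\delta\le3$. The centered squares $u_i^2-\sigma^2/\omega^2$ have absolute value and variance at most $1/\omega^2$.

Let $\bar u$ and $\overline{u^2}$ denote averages over $J$. Since $|J|\ge n/3$, Lemma A.2(a) gives, for $p\ge2$,
$$
\mathbb E|\bar u|^p\le C_pn^{-p/2},\qquad\mathbb E\big|\overline{u^2}-\sigma^2/\omega^2\big|^p\le C_p(n\omega^2)^{-p/2}.
$$
We have $a=\sqrt t\,\bar u$. Moreover,
$$
|b-1|\le|b^2-1|\le\frac{|\sigma_J^2-\sigma^2|}{\omega^2}\le\big|\overline{u^2}-\sigma^2/\omega^2\big|+\frac{|\bar u|}\omega,
$$
where we used $\bar u^2\le|\bar u|/\omega$. Consequently,
$$
\mathbb E|b^2-1|^p\le C_p(n\omega^2)^{-p/2},\qquad\mathbb E\kappa^p\le C_p\delta^{p/2}.
$$
We also need negative moments of $b$. Since $b^2\ge\lambda/\omega^2$, Markov's inequality gives
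$$
\mathbb Eb^{-p}\le2^{p/2}+\Big(\frac{\omega^2}\lambda\Big)^{p/2}\Pr[b^2<1/2]\le2^{p/2}+C_p(n\lambda)^{-p/2}\le C_p.
$$
Thus $\mathbb EG^2\le C$, and the Cauchy–Schwarz inequality yields
$$
\mathbb E\kappa^2\le C\delta,\qquad\mathbb E[G\kappa^4]\le C\delta^2.\tag{5}
$$

**Step 2: The divergence for a fixed subset.** Change variables to $x=\sqrt t\,(v-\mu)/\omega$. The true density becomes $f$, and the prior becomes $q=(1-\eta)f_1+\eta f_2$. Here $f_1(x)=b^{-1}f((x-a)/b)$, and $f_2$ is the Cauchy density with location $a$ and scale $b$. In particular,
$$
1/f_2(x)\le CG(1+x^2).\tag{6}
$$
Let $D=\sqrt f-\sqrt{f_1}$. Then
$$
(f-f_1)^2=D^2(2\sqrt{f_1}+D)^2\le8f_1D^2+2D^4,\qquad(f_1-q)^2\le\eta^2(f_1^2+f_2^2).
$$
Using $q\ge f_1/2$ and $q\ge\eta f_2$, we obtain
$$
\int\frac{f^2}q-1=\int\frac{(f-q)^2}q\le4\eta+32\int D^2+\frac4\eta\int\frac{D^4}{f_2}.\tag{7}
$$
We claim that
$$
\int D^2\le C\kappa^2,\qquad\int D^4/f_2\le CG\kappa^4.\tag{8}
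$$

First suppose that $\kappa\le1/2$, and let $y=(x-a)/b$. Then $|y-x|\le2\kappa(1+|x|)$. Every $y'$ between $x$ and $y$ satisfies $1+|y'|\ge\frac23(1+|x|)$. Assumption 1 therefore gives
$$
|D(x)|\le|\varphi(x)-\varphi(y)|+|1-b^{-1/2}|\,\varphi(y)\le C\kappa(1+|x|)^{-2}.
$$
Together with Eq. (6), this proves Eq. (8).

Now suppose that $\kappa>1/2$. Then $\int D^2\le2\le8\kappa^2$, and $D^4\le f^2+f_1^2$. Eq. (6) and Assumption 1 give $\int f^2/f_2\le CG$. A change of variables gives $\int f_1^2/f_2\le C$. Since $G\ge2$ and $16\kappa^4>1$, Eq. (8) follows again.

**Step 3: Averaging.** By convexity, $1/g\le\mathbb E_J[1/q_J]$. Combining Eqs. (5), (7) and (8),
$$
\int\frac{p^2}g\le\mathbb E_J\int\frac{p^2}{q_J}\le1+C\Big(\eta+\delta+\frac{\delta^2}\eta\Big)\le e^{C\delta}.\qquad∎
$$

### C.2 Proof of Theorem 4.1

Call a sample $s$ *good* for $\psi$ if
$$
|\mu_s(\psi)-P\psi|\le\mathrm{sd}(\psi)\sqrt{\frac{2L}n}+\frac Ln\qquad\text{and}\qquad\sigma_s^2(\psi)\le2\,\mathrm{sd}(\psi)^2+\frac{2L}n.
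$$
For a fixed $\psi$, the first condition fails with probability at most $2e^{-L}$ by Lemma A.2(a).

For the second condition, $\sigma_s^2(\psi)$ is at most the empirical mean of $(\psi-P\psi)^2$. This function lies in $[0,1]$, has mean $\mathrm{sd}(\psi)^2$, and has variance at most $\mathrm{sd}(\psi)^2$. Since $\mathrm{sd}(\psi)\sqrt{2L/n}\le\mathrm{sd}(\psi)^2+L/(2n)$, the same lemma bounds the failure probability by $e^{-L}$.

The event that $s$ is not good for some query of the transcript is therefore $3ke^{-L}$-rare. By Lemma 4.1 and Theorem 3.1, it has probability at most $e^{Ck\delta}(3ke^{-L})^{1/4}$. This is at most $\beta/2$ when the constant in $L$ is large enough.

Also, $\max_j|\xi_j|\le z_\beta$ with probability at least $1-\beta/2$. Substituting these bounds into Eq. (1) proves the theorem. ∎

### C.3 Proof of Corollary 4.1

Let $y=\log(2k)$ and $w=1+\log(1/\beta)/y$. Then $n\tau_0^2=\sqrt{2ky}\ge y$ and $\log(2k/\beta)=wy$. Using $2y+1\le4y$ and $2k=e^y$, we have
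$$
\delta=\frac{2y+1}{\sqrt{2ky}}\le4\sqrt{ye^{-y}}\le3,\qquad k\delta\le2n\tau_0^2.
$$
Hence $L/n\le Cw\tau_0^2$. The choice $z_\beta^2=2\log(4k/\beta)\le4wy$ gives $z_\beta^2/t\le2w\tau_0^2$. Theorem 4.1 now bounds each error by $C(\sqrt w\,\tau_0\,\mathrm{sd}(\psi_j)+w\tau_0^2)$. ∎

### C.4 Proof of Corollary 4.2

In both cases, $1\le z_\beta^2\le C\log(2k/\beta)$ and $\delta\le101z_\beta^2/(n\tau^2)$. The assumed sample size makes $n\tau^2$ at least a large constant times $z_\beta\sqrt k+\log(2k/\beta)$. Thus $\delta\le3$ and $L/n\le\tau^2/16$. Theorem 4.1 bounds each error by
$$
\Big(\frac1{\sqrt8}+\frac1{16}+\frac{\sqrt{25/8}}{10}\Big)\max\{\tau\,\mathrm{sd}(\psi_j),\tau^2\}.
$$
The factor in parentheses is less than one. ∎

### C.5 Proof of Lemma 4.2

Fix $\psi$ and $s$, and let the prior be Eq. (4) run on $s_J$. Put
$$
V=\Sigma_s(\psi)+\lambda\mathrm I_d,\qquad u_i=V^{-1/2}\big(\psi(s_i)-\mu_s(\psi)\big),\qquad H=\frac1n\sum_iu_iu_i^{\mathsf T}.
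$$
Then $|u_i|^2\le1/\lambda$, $\|H\|\le1$ and $\operatorname{tr}H\le r$.

After whitening, the true law is $\mathcal N(0,\mathrm I_d)$ and the prior is $\mathcal N(a,W)$. With bars denoting averages over $J$,
$$
a=\sqrt t\,\bar u,\qquad W=\mathrm I_d+\Delta,\qquad\Delta=\overline{uu^{\mathsf T}}-H-\bar u\bar u^{\mathsf T}.
$$

**Step 1: Moments of the mismatch.** The matrices $u_iu_i^{\mathsf T}-H$ have Frobenius norm at most $2/\lambda$ and mean squared Frobenius norm at most $r/\lambda$. Also $\|\bar u\bar u^{\mathsf T}\|_F\le|\bar u|/\sqrt\lambda$. Since $r\ge1$ and $n\lambda\ge1$, Lemma A.2(b) gives
$$
\mathbb E|a|^4\le C\Big(\frac{tr}n\Big)^2,\qquad\mathbb E\|\Delta\|_F^4\le C\Big(\frac r{n\lambda}\Big)^2.\tag{9}
$$
Apply Lemma A.2(c) with $v=M=1/\lambda$. We use it for $u_iu_i^{\mathsf T}-H$ with $x=1/8$, and for $u_i$ with $x=1/3$. By the assumption on $n$,
$$
\Pr[\|\Delta\|>1/4]\le4de^{-cn\lambda}\le\lambda^4/100.
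$$
We always have $W\succeq\lambda V^{-1}\succeq(\lambda/2)\mathrm I_d$. Hence $G=\max\{1,\|W^{-1}\|\}$ satisfies $\mathbb EG^4\le C$. For the same reason, $Q=\frac12\mathbb E[W^{-1}-\mathrm I_d]$ satisfies
$$
\|Q\|\le\frac12\Big(\frac13+\frac3\lambda\cdot\frac{\lambda^4}{100}\Big)\le\frac14 .
$$

**Step 2: The divergence.** In whitened coordinates, $\log(p/g)(x)=h+\langle w,x\rangle+x^{\mathsf T}Qx$, where
$$
h=\tfrac12\mathbb E\big[\log\det W+a^{\mathsf T}W^{-1}a\big],\qquad w=-\mathbb E[W^{-1}a].
$$
A Gaussian integral and $\|Q\|\le1/4$ give
$$
\log\int\frac{p^2}g=h-\tfrac12\log\det(\mathrm I_d-2Q)+\tfrac12w^{\mathsf T}(\mathrm I_d-2Q)^{-1}w\le h+\operatorname{tr}Q+2\|Q\|_F^2+|w|^2 .
$$
Applying $\log x+1/x-1\le(x-1)^2/x$ to the eigenvalues of $W$ yields
$$
h+\operatorname{tr}Q\le\tfrac12\mathbb E\big[G(\|\Delta\|_F^2+|a|^2)\big].
$$
Moreover, $\|Q\|_F\le\frac12\mathbb E[G\|\Delta\|_F]$ and $|w|\le\mathbb E[G|a|]$. Therefore, by the Cauchy–Schwarz inequality and Eq. (9),
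$$
\log\int\frac{p^2}g\le2\,\mathbb E\big[G^2(\|\Delta\|_F^2+|a|^2)\big]\le\frac{Cr(t+1/\lambda)}n.\qquad∎
$$

### C.6 Proof of Theorem 4.2

For a fixed query, put $V_P=\Sigma_P(\psi)+\tau^2\mathrm I_d$ and $U=V_P^{-1/2}(\psi-P\psi)$. Then $|U|\le1/\tau$, $\mathbb E|U|^2\le r$ and $\|\mathbb EUU^{\mathsf T}\|\le1$. Call $s$ *good* for $\psi$ if
$$
|\mu_s(U)|\le\tau/2\qquad\text{and}\qquad\|\mu_s(UU^{\mathsf T})\|\le2.
$$
Since $r\le d$, the assumed sample size makes $n\tau^2$ at least a large constant times $r$. Apply Lemma A.2(b) with $L=c_0n\tau^2$, for a small absolute constant $c_0\le1/3$. Apply Lemma A.2(c) to $UU^{\mathsf T}-\mathbb EUU^{\mathsf T}$ with $x=1$ and $v=M=\tau^{-2}$. Together, they show that a sample fails to be good with probability at most $3de^{-c_0n\tau^2}$.

The assumed sample size also allows us to apply Lemma 4.2, and it gives $k\varepsilon\le Ckrt/n\le c_0n\tau^2/4$. By Theorem 3.1, $S$ is good for all $k$ queries except with probability
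$$
(3dk)^{1/4}e^{-c_0n\tau^2/8}\le\beta/2.
$$

For a good sample, $\Sigma_s(\psi)+\tau^2\mathrm I_d\preceq3V_P$. Let $\xi_j$ be the standard Gaussian vector generating the noise in round $j$. With probability at least $1-\beta/2$, every $j$ satisfies $|\xi_j|^2\le4(d+\log(2k/\beta))$. In that case,
$$
\big|V_P^{-1/2}(v_j-P\psi_j)\big|\le\tau/2+\sqrt{3/t}\,|\xi_j|\le\tau.
$$
The bound in each direction $\theta$ follows from the Cauchy–Schwarz inequality. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of Theorem 5.1, Part 1

One accurate answer distinguishes the Bernoulli distributions with means $1/2\pm\tau$. Their KL divergence is at most $C\tau^2$. The Bretagnolle–Huber inequality gives $2\beta\ge\frac12e^{-Cn\tau^2}$, so
$$
n\ge c\log(1/\beta)/\tau^2.\tag{10}
$$
This proves the claim when $k<C_*$.

Otherwise, let $n'=\lfloor\sqrt{k/C_*}\rfloor$ and add a point $\bot$ to the domain of Lemma A.3. Given $P$, set $\alpha=9\tau^2$ and $P'=\alpha P+(1-\alpha)\delta_\bot$. Extend each query by $\psi(\bot)=0$.

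Under $P'$, every query has standard deviation at most $3\tau$. An accurate answer is therefore within $3\tau^2=\alpha/3$ of $\alpha P\psi$. Dividing it by $\alpha$ estimates $P\psi$ to within $1/3$.

If $10n\alpha\le n'$, Markov's inequality shows that $n'$ samples from $P$ suffice to simulate $n$ samples from $P'$, except with probability $1/10$. This contradicts Lemma A.3 for $\beta\le1/10$. Hence $n>n'/(90\tau^2)$, which together with Eq. (10) proves the claim. ∎

### D.2 Proof of Theorem 5.1, Part 2

Put $\ell=\log(k/\beta)$. By Eq. (10) and $\ell\le k+\log(1/\beta)$, it suffices to show for $k\ge2$ that
$$
n>c_1\min\{\sqrt{k\ell},\,k\}/\tau^2\tag{11}
$$
for a small absolute constant $c_1$.

Let $P$ be uniform on $\{\pm1\}^k$ and let $\psi_j(x)=(1+x_j)/2$. These queries have error tolerance $\tau/2$. Write $x_{ij}$ for coordinate $j$ of $S_i$, and put $M_j=\frac1n\sum_ix_{ij}$. Then
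$$
2v_j-1=M_j+\nu_j\xi_j,\qquad\nu_j^2=\frac{\max\{1-M_j^2,4\lambda\}}t\le\nu^2:=\frac{\max\{1,4\lambda\}}t.
$$

**Step 1: The noise must be small.** Let $\Phi$ be the standard Gaussian distribution function. If $|M_j|>\tau$, the answer is inaccurate with probability at least $1/2$. If $|M_j|\le\tau$, then $\nu_j\ge\nu/2$. In either case, the answer is inaccurate with probability at least
$$
1-\Phi(2\tau/\nu)\ge\tfrac14e^{-4\tau^2/\nu^2}.
$$
These events are independent over $j\in[k]$, so accuracy forces $\frac k4e^{-4\tau^2/\nu^2}\le2\beta$. For $\beta\le1/64$, this gives
$$
\nu^2\le8\tau^2/\ell.\tag{12}
$$

**Step 2: Small noise permits overfitting.** Let $K\ge k/3$ be the largest odd integer below $k$. A second analyst asks $\psi_1,\dots,\psi_K$, sets $w_j=\operatorname{sign}(2v_j-1)$, and then asks
$$
\psi^*(x)=\mathbf 1\Big\{\sum_{j\le K}w_jx_j>0\Big\}.
$$
This query has $P\psi^*=1/2$ and tolerance $\tau/2$.

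For each $i$, the signs $(w_jx_{ij})_{j\le K}$ are independent. Their common mean satisfies
$$
\theta=\mathbb E[w_1M_1]\ge\mathbb E\Big[|M_1|\big(2\Phi(|M_1|/\nu)-1\big)\Big]\ge c\min\Big\{\frac1{\sqrt n},\frac1{n\nu}\Big\}.
$$
The last step uses $\Pr[|M_1|\ge1/(2\sqrt n)]\ge3/16$, which follows from the Paley–Zygmund inequality.

The probability that $K-1$ such signs sum to zero is
$$
T(\theta)=\binom{K-1}{(K-1)/2}\Big(\frac{1-\theta^2}4\Big)^{(K-1)/2}.
$$
This is at most $1/\sqrt K$, and it is at least $c/\sqrt K$ for $0\le\theta\le1/\sqrt K$. The probability of a positive majority has derivative $KT(\theta)/2$ in $\theta$. Therefore
$$
\Gamma:=\mathbb E\,\mu_S(\psi^*)-\frac12\ge c\min\Big\{1,\sqrt{\frac Kn},\frac{\sqrt K}{n\nu}\Big\}.\tag{13}
$$

To bound the variance, view $\mu_S(\psi^*)$ as a function of the $K$ independent columns $(w_jx_{ij})_{i\le n}$. Fix all columns except the $j$th, and let $A$ be the set of rows in which they sum to zero. Then $\mu_S(\psi^*)$ equals a constant plus $\frac{w_j}{2n}\sum_{i\in A}x_{ij}$. Since $w_j^2=1$, its conditional variance is at most $|A|/(4n^2)$. We have $\mathbb E|A|\le n/\sqrt K$, so the Efron–Stein inequality and boundedness give
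$$
\operatorname{Var}\mu_S(\psi^*)\le\frac14\min\Big\{1,\frac{\sqrt K}n\Big\}.\tag{14}
$$

**Step 3: Conclusion.** Suppose that Eq. (11) fails. For small $c_1$, Eq. (12) gives
$$
n\nu^2\le8c_1\sqrt{k/\ell}\le\sqrt K.
$$
Eqs. (13) and (14) then imply $\operatorname{Var}\mu_S(\psi^*)\le C\Gamma^2$, with $C$ independent of $c_1$. By Cantelli's inequality, $\mu_S(\psi^*)>1/2+\Gamma/2$ with probability at least an absolute constant $c_2>0$.

The failure of Eq. (11), together with Eq. (12), also gives
$$
\frac Kn\ge\frac{\tau^2}{3c_1},\qquad\frac K{n^2\nu^2}\ge\frac{\tau^2}{24c_1^2}.
$$
Hence $\Gamma>\tau$ when $c_1$ and $\tau$ are small enough. The noise added to the answer to $\psi^*$ is positive with probability $1/2$, independently of the past. That answer is therefore inaccurate with probability at least $c_2/2$. This is a contradiction for $\beta<c_2/2$. ∎
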